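# A sharp threshold for everywhere-robust multisection in the stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programs (SDPs) recover a planted partition down to the information-theoretic threshold. A partition that they return survives the addition of edges inside its parts and the deletion of edges between them. On other inputs, however, they return no partition. We ask what an algorithm can achieve if it must partition every graph and be robust at every partition it returns.

We give a polynomial-time algorithm of this kind that achieves exact recovery. For equal communities, it needs up to twice the information-theoretic signal. We prove that this loss is unavoidable, at any running time, for robust algorithms that ignore the names of the vertices. It is also unavoidable for robust algorithms in which adding edges can only merge parts. For the latter class we find the threshold for all community proportions: it is set by the smallest community when the sizes are unknown, and by the second smallest when they are known.

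## 1 Introduction

### 1.1 Robust community detection

A standard argument for using SDPs in community detection is that they withstand a **monotone adversary**, who adds edges within communities and deletes edges between them [FK01]. Perry and Wein [PW15] showed that an SDP with this property reaches the exact recovery threshold for any fixed number of communities, in any proportions.

Section 4.2 of their paper defines robustness twice. The first definition concerns an algorithm, meaning a map from graphs to partitions. The second concerns an SDP, and constrains only those inputs on which the unique optimum encodes the partition. Their theorem establishes the second property. This leaves the SDP free to abstain by returning a fractional matrix, and nothing guarantees that a rounding of that matrix is robust.

We study the first definition, imposed at every partition the algorithm can return, so that no output can serve as an abstention. Can an efficient algorithm satisfy it and still recover the communities? If so, at what threshold?

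### 1.2 Models

#### 1.2.1 Planted partition model

A set $V$ of $n$ vertices carries a hidden partition $\hat P=\{S_1,\dots,S_r\}$, with $r\ge2$. Edges appear independently, with probability $p=\tilde p\log n/n$ inside a community and $q=\tilde q\log n/n$ between communities. The sizes $s_i=|S_i|$ satisfy $s_i/n\to\pi_i$. We fix $r$, $\tilde p>\tilde q>0$ and $0<\pi_1\le\dots\le\pi_r$.

An algorithm achieves **exact recovery** if it returns $\hat P$ with probability $1-o(1)$ ("with high probability") for every such sequence of hidden partitions. With **known sizes** it is given the integers $s_i$. With **unknown sizes** it is not.

#### 1.2.2 Robust algorithms

We identify a graph with its edge set, and a partition with the union of the cliques on its parts. Thus $P\subseteq Q$ means that $P$ refines $Q$. We say that $G'$ arises from $G$ by **monotone changes** for $P$ if $G\cap P\subseteq G'\subseteq G\cup P$.

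**Definition 1.** A map $f$ from graphs on $V$ to partitions of $V$ is

- **robust** if $f(G')=f(G)$ whenever $G'$ arises from $G$ by monotone changes for $f(G)$;
- **anonymous** if $f(\sigma G)=\sigma f(G)$ for every permutation $\sigma$ of $V$;
- **increasing** if $G\subseteq G'$ implies $f(G)\subseteq f(G')$.

Taking connected components has all three properties. We allow outputs with any number of parts. This is necessary for anonymous robust maps: by symmetry the empty graph is sent to one part or to singletons, and the first choice makes the map constant.

### 1.3 Contributions and prior work

Put
$$h(t)=t\tilde p+(1-t)\tilde q-\tilde p^{\,t}\tilde q^{\,1-t},\qquad C=\max_{t\in[0,1]}h(t).$$
Abbe and Sandon [AS15] showed that the information-theoretic threshold is $D_+=1$, where
$$D_+=\max_{t\in[0,1]}\big(\pi_1h(t)+\pi_2h(1-t)\big).$$
We establish the last three rows of the following table.

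| Class of algorithms | Sizes | Threshold |
|---|---|---|
| unrestricted [AS15] | unknown | $D_+=1$ |
| robust and anonymous | known or unknown, $s_1=s_2$ | $\pi_1C=1$ |
| robust and increasing | unknown | $\pi_1C=1$ |
| robust and increasing | known | $\pi_2C=1$ |

Each new threshold is attained in polynomial time by an algorithm with all three properties. The lower bounds make no computational assumption.

Since $h>0$ on $(0,1)$, we always have $\pi_1C\le\pi_2C<D_+$. For equal communities, $D_+=(\sqrt{\tilde p}-\sqrt{\tilde q})^2/r$. The ratio $D_+/(\pi_1C)$ is then at most $2$, and tends to $2$ as $\tilde p/\tilde q\to1$. For example, two equal communities with $\tilde p=9$ and $\tilde q=2$ have $D_+\approx1.26$ and $\pi_1C\approx0.64$. The SDP succeeds there, but no anonymous robust algorithm does. In particular, no anonymous rounding of the SDP is robust.

Some hypothesis beyond robustness is needed for an unconditional lower bound. Maximum likelihood, with ties broken by a fixed ordering of the partitions, is robust and succeeds whenever the SDP does. It is NP-hard to compute. Our results show that its asymmetric tie-breaking cannot be removed.

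We leave two questions open, besides the behavior exactly at the thresholds. One is the anonymous threshold when $s_1$ and $s_2$ differ by more than Theorem 6 allows. The other is whether an efficient robust algorithm that is neither anonymous nor increasing can reach $D_+=1$.

Robustness in Definition 1 is Kleinberg's consistency axiom [Kle02] for unweighted graphs. The increasing property is a form of the functoriality studied by Carlsson and Mémoli [CM13]. Graph versions of Kleinberg's axioms appear in [vLM14, WW24], which study which objectives satisfy them. Semirandom guarantees for the block model, including optimal error rates and results for spectral methods, appear in [FK01, HWX16, PW15, FC19, LM22, BJK+24]. These concern changes that favor the hidden partition. We know of no earlier polynomial-time algorithm that is robust on every graph and achieves exact recovery for any constants $\tilde p>\tilde q>0$.

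Two earlier thresholds are related to ours. Moitra, Perry and Wein [MPW16] showed that a monotone adversary shifts the threshold for *partial* recovery. It does not shift the threshold for exact recovery in our model, so our gap has a different cause. Also, Hajek, Wu and Xu [HWX16] found that $\pi C=1$ is the threshold for recovering a *single* planted dense subgraph of size $\pi n$. Our results say that a robust increasing algorithm must recognize each community as though the others were unstructured background. When the sizes are known, it may find one by elimination.

### 1.4 Overview of techniques

The algorithm has two ingredients. A pair of nested fixed-point iterations turns any increasing map into a robust one. To supply the increasing map, we split the log-likelihood ratio of two partitions into a half that increases with the graph and a half that decreases, and keep only the first. Its analysis borrows the rank-one dual blocks of [PW15]. Their certificate needs one interval per vertex to be nonempty. Ours, roughly, needs all these intervals to contain zero.

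Below our threshold, some members of a community have fewer neighbors in it than some outsiders do. For an anonymous algorithm we consider vertices tied between two mirror-image communities. Separating them from both sides makes the algorithm lose the weak members. Joining them to both sides makes it merge communities through the outsiders. A second symmetry excludes the remaining response. For an increasing algorithm we show that the recoverable labelings form an antichain.

### 1.5 Organization of this paper

Section 2 gives the algorithm and Section 3 the lower bounds. Section 4 proves robustness, and Section 5 proves exact recovery. Appendix A treats numerical precision.

## 2 Semidefinite algorithms and results

### 2.1 Half of the likelihood ratio

Let $A$ be the adjacency matrix, $J$ the all-ones matrix, and $\circ$ the entrywise product. Encode a partition by the $0/1$ matrix indicating which vertices share a part. Set
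$$\tau=\frac{\tilde p-\tilde q}{\log\tilde p-\log\tilde q}\in(\tilde q,\tilde p).$$
For a certain $\omega=(\tau+o(1))\log n/n$, the log-likelihood ratio of partitions $Y$ and $X$ is a positive multiple of
$$\langle A-\omega J,\;Y\circ(J-X)\rangle-\langle A-\omega J,\;X\circ(J-Y)\rangle$$
(see [PW15, Section 2.1]). The first term measures the evidence for joining pairs that $X$ separates. From now on, $\omega\in(0,1)$ is any rational number with these asymptotics and $O(\log n)$ bits.

Let $\mathcal K(k,s)$ be the set of symmetric matrices $Y$ with entries in $[0,1]$ such that
$$\operatorname{tr}Y\ge s,\qquad Y\succeq yy^\top/k,\qquad\text{where } y=\operatorname{diag}Y.$$
It is convex, by Schur complements. By Cauchy–Schwarz it contains $\sum_U\mathbf 1_U\mathbf 1_U^\top$ for any $k$ disjoint sets $U$ covering at least $s$ vertices. Up to an affine change of variables, $\mathcal K(r,n)$ is the Frieze–Jerrum region [FJ97] used in [PW15]. Define
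$$\mathcal Y=\begin{cases}\mathcal K(r,n)&\text{for unknown sizes},\\ \mathcal K(r-1,\,n-s_1)&\text{for known sizes}.\end{cases}$$
We use the known-sizes variant only when $\pi_1<\pi_2$. Otherwise the unknown-sizes variant already has the desired threshold.

**Program 2 (Separation cost).** For distinct vertices $u,v$, let $\mathcal X_{uv}=\{X\in\mathcal K(r,n):X_{uv}\le1/2\}$ and
$$g_{uv}(G)=\min_{X\in\mathcal X_{uv}}\ \max_{Y\in\mathcal Y}\ \langle A-\omega J,\;Y\circ(J-X)\rangle .$$

The entries of $Y\circ(J-X)$ are nonnegative, so adding edges never decreases $g_{uv}$.

### 2.2 The algorithm

Definition 1 is exact, whereas convex programs are solved only approximately. The following lemma is proved in Appendix A.

**Lemma 3.** One can compute, in deterministic polynomial time, rationals $\tilde g_{uv}(G)=\tilde g_{vu}(G)$ such that $|\tilde g_{uv}(G)-g_{uv}(G)|\le1/(2n^2)$ and $\tilde g_{\sigma u,\sigma v}(\sigma G)=\tilde g_{uv}(G)$ for all permutations $\sigma$.

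Call $u$ and $v$ **linked** in $G$ if
$$\tilde g_{uv}(G)+|G|/n^2>1.\tag{1}$$
Adding an edge lowers $\tilde g_{uv}$ by at most $1/n^2$, so it preserves every link. This use of the edge count is due to Tardos [Tar88].

For unknown sizes, let $T(G)$ be the partition into connected components of the links.

For known sizes, consider all partitions with part sizes $s_1,\dots,s_r$ that keep every linked pair together. Let $T(G)$ be their intersection, or the one-part partition if there are none. Whether some such partition separates a given pair can be decided in time $n^{O(r)}$: place the components of the links one at a time, recording the attainable vectors of part sizes.

In both cases $T$ is anonymous and increasing.

**Algorithm 4.** On input $G$, start with the one-part partition $P$.

1. Start with the partition $Q$ into singletons. Replace $Q$ by $T((G\cap P)\cup Q)$ until it stops changing.
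2. If $Q=P$, return $P$. Otherwise replace $P$ by $Q$ and go to step 1.

**Theorem 5.** Algorithm 4 runs in polynomial time and is robust, anonymous and increasing. It achieves exact recovery with unknown sizes if $\pi_1C>1$, and with known sizes if $\pi_2C>1$.

The unknown-sizes variant uses only $r$ and $\omega$.

## 3 Lower bounds

**Theorem 6.** Suppose that $|s_1-s_2|\le n^c$ for a constant $0\le c<1-\pi_1C$. Then every anonymous robust algorithm returns $\hat P$ with probability $o(1)$, even with known sizes.

**Theorem 7.** A robust increasing algorithm returns $\hat P$ with probability $o(1)$ in each of these cases:

(a) $\pi_1C<1$, and the vertices receive independent community labels with law $\pi$;

(b) $\pi_2C<1$, and the labeling is uniformly random with the given sizes.

Theorems 5 and 6 also settle the minimax problem over all partitions into $r\ge3$ parts of size at least $\lfloor\pi_0n\rfloor$, where $0<\pi_0\le1/r$. That class contains partitions with two parts of the minimum size, so its anonymous robust threshold is $\pi_0C=1$.

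### 3.1 Binomial estimates

Let $\psi(t,\lambda)=\lambda-t+t\log(t/\lambda)$. The function $h$ is maximized where $\tilde p^{\,t}\tilde q^{\,1-t}=\tau$, and substitution gives
$$\psi(\tau,\tilde p)=\psi(\tau,\tilde q)=C.\tag{2}$$
For positive constants $\alpha,\lambda,t$ and an integer $d=(\alpha t+o(1))\log n$, Stirling's formula gives
$$\Pr\big[\mathrm{Binom}\big((\alpha+o(1))n,\ \lambda\log n/n\big)=d\big]=n^{-\alpha\psi(t,\lambda)+o(1)}.\tag{3}$$
By the Chernoff bound, the same estimate holds for the tail starting at $d$ and pointing away from the mean.

### 3.2 Anonymous algorithms

Suppose that $|s_1-s_2|\le n^c$ with $0\le c<1$, so that $\pi_1=\pi_2$. Fix $t>0$ and let $d=\lceil\pi_1t\log n\rceil$. Choose $m_1,m_2\ge1$ with $s_1-m_1=s_2-m_2$ and $m=m_1+m_2\le n^c+2$.

For large $n$, we build a graph $H$ on $n$ vertices from these disjoint pieces:

- **hubs** $v_1,\dots,v_m$;
- sets $N_{k,1}$ and $N_{k,2}$ of $d$ **leaves** each, for every $k\le m$;
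- two **cores** $K_1$ and $K_2$, which are cliques of size $s_1-m_1-md$;
- cliques of sizes $s_3,\dots,s_r$.

Each leaf in $N_{k,i}$ is joined to $v_k$ and to all of $K_i$. There are no other edges.

Let $P_H$ be the following partition. For $i=1,2$, its $i$th part consists of $K_i$, all the sets $N_{k,i}$, and $m_i$ of the hubs. The remaining cliques are its other parts. Let $H^-=H\cap P_H$. Let $H^+$ be obtained from $H$ by joining each hub to the whole core in its own part.

**Lemma 8.** No anonymous robust $f$ has $f(H^-)=f(H^+)=P_H$.

*Proof.* The partition $P=f(H)$ is invariant under the automorphisms of $H$. One automorphism fixes the hubs and exchanges $K_1$ with $K_2$ and each $N_{k,1}$ with $N_{k,2}$. It does not preserve $P_H$, so $P\ne P_H$.

Write $N_k=N_{k,1}\cup N_{k,2}$ and $K=K_1\cup K_2$. The automorphisms fixing $v_k$ act transitively on $N_k$ and on $K$. Hence the part of $P$ containing $v_k$ contains all or none of $N_k$, and all or none of $K$. By symmetry, the same alternatives hold for every $k$.

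If the part of $v_k$ misses $N_k$, then $H^-$ arises from $H$ by monotone changes for $P$, and $f(H^-)=P$. If it contains $K$, then likewise $f(H^+)=P$. In either case we are done.

It remains to exclude the case in which, for every $k$, the part of $v_k$ contains $N_k$ and misses $K$. Then $P$ cuts every edge between a leaf and a core. Put $v=v_1$, choose distinct $a,w\in N_{1,1}$, and choose $b\in K_1$. Write $N'=N_1\setminus\{a,w\}$ and $K'=K_1\setminus\{b\}$.

Delete all edges between leaves and cores, except $wb$ and those at $a$. Join $w$ to all of $N'$. These changes are monotone for $P$, so the output is still $P$. The neighborhoods of $v,w,a,b$ are now, respectively,
$$\{w,a\}\cup N',\qquad\{v,b\}\cup N',\qquad\{v,b\}\cup K',\qquad\{w,a\}\cup K'.$$
Thus $(v\,w)(a\,b)$ is an automorphism of the new graph. It sends the pair $va\in P$ to the pair $wb\notin P$, contradicting anonymity. ∎

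Say that $G$ **reaches** $H^\pm$ if some relabeling that takes $P_H$ to $\hat P$ takes $H^\pm$ to a graph between $G\cap\hat P$ and $G\cup\hat P$.

**Lemma 9.** If $c+\pi_1\psi(t,\tilde p)<1$, then $G$ reaches $H^-$ with high probability. If $c+\pi_1\psi(t,\tilde q)<1$, then $G$ reaches $H^+$ with high probability.

*Proof.* For $i=1,2$, call $v\in S_i$ *light* if it has at most $d$ neighbors in $S_i$, and *heavy* if it has at least $d$ neighbors in $S_{3-i}$.

Heaviness is independent across the vertices of $S_i$. By (3), under the second hypothesis, each $S_i$ has at least $n^{c+\Omega(1)}$ heavy vertices with high probability.

For light vertices, fix $R\subseteq S_i$ of size $\lceil n/\log^2n\rceil$. Under the first hypothesis, the same argument gives at least $n^{c+\Omega(1)}$ vertices of $R$ with exactly $d$ neighbors in $S_i\setminus R$. The edges inside $R$ are independent of this selection, and each vertex has a neighbor in $R$ with probability $O(1/\log n)$. By Markov's inequality, with high probability at least half of the selected vertices are light.

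With high probability, the maximum degree is $O(\log n)$ and at most $\log^4n$ vertices lie in triangles. We can therefore choose the hubs greedily, $m_i$ of them in $S_i$, so that they lie in no triangle and have pairwise distance at least $4$. We take them all light for $H^-$ and all heavy for $H^+$.

Next choose $md$ *spare* vertices in each of $S_1$ and $S_2$, all pairwise nonadjacent and at distance at least $3$ from the hubs. These requirements exclude only $o(n)$ vertices at each step. The hubs have disjoint neighborhoods, and the union of those neighborhoods with the spare vertices is an independent set.

For a hub $v_k\in S_i$, choose the leaves as follows, using each spare vertex at most once.

- For $H^-$, let $N_{k,i}$ consist of all neighbors of $v_k$ in $S_i$, padded to size $d$ with spare vertices of $S_i$. Fill $N_{k,3-i}$ with spare vertices of $S_{3-i}$.
- For $H^+$, let $N_{k,3-i}$ consist of $d$ neighbors of $v_k$ in $S_{3-i}$. Fill $N_{k,i}$ with spare vertices of $S_i$.

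The unused vertices of $S_i$ form $K_i$.

In $G$, no edge joins two leaves, two hubs, or a hub and another hub's leaf. In the light case, no edge joins a hub to the core of its community. Hence $G\cap\hat P\subseteq H^\pm$. Finally, $H^-$ has no edges between communities, and those of $H^+$ were chosen from $G$. Hence $H^\pm\subseteq G\cup\hat P$. ∎

*Proof of Theorem 6.* Take $t=\tau$. By (2) and Lemma 9, with high probability $G$ reaches both $H^-$ and $H^+$. If $f(G)=\hat P$ for such a graph, then robustness and anonymity give $f(H^-)=f(H^+)=P_H$. This contradicts Lemma 8. ∎

### 3.3 Increasing algorithms

*Proof of Theorem 7.* Let $i$ range over $\{1\}$ in case (a) and over $\{1,2\}$ in case (b). Choose $\epsilon>0$ with $\pi_iC+3\epsilon<1$ for these $i$. Fix disjoint vertex sets $R_i$ of sizes $\lceil n^{\pi_iC+\epsilon}\rceil$, and let $R$ be their union.

Let $Z_i$ consist of the vertices of $R_i$ that have label $1$ or $2$ and have exactly $\lceil\pi_i\tau\log n\rceil$ neighbors in $S_i\setminus R$. Let $Z=\bigcup_i Z_i$. Call a vertex of $Z_i$ *home* if its label is $i$, and *away* otherwise. Let $W\subseteq Z$ be the set of home vertices.

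With high probability, $|S_i\setminus R|=(\pi_i+o(1))n$, and labels $1$ and $2$ each occupy a constant fraction of $R_i$. Given the labels, the events $v\in Z_i$ are independent. By (2) and (3), with high probability each $Z_i$ has $n^{\epsilon+o(1)}$ home vertices and $n^{\epsilon+o(1)}$ away vertices. The edges inside $R$ play no part in defining $Z$, and $|Z||R|p=o(1)$. So with high probability no vertex of $Z$ has a neighbor in $R$.

Let $\mathcal F$ reveal the sets $Z_i$, the labels outside $Z$, and the edges from each $Z_i$ to $S_i\setminus R$. Given $\mathcal F$, each possible value $w$ of $W$ determines a partition $P_w$. Call $w$ *good* if $f$ returns $P_w$ on some graph that agrees with the revealed edges and has no edge from $Z$ to $R$.

*The good sets form an antichain.* Suppose that $w\supsetneq w'$ are good, with witnesses $G$ and $G'$. We claim that
$$G\cap P_w\subseteq G'\cup P_{w'}.$$
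An edge on the left that avoids $Z$ belongs to $P_{w'}$. Any other edge on the left joins some $v\in Z_i$ to a vertex outside $R$. If $v\notin w$, then $v\notin w'$, and again the edge belongs to $P_{w'}$. If $v\in w$, then the edge was revealed and belongs to $G'$.

As $f$ is robust and increasing,
$$P_w=f(G\cap P_w)\subseteq f(G'\cup P_{w'})=P_{w'}.$$
But a vertex of $(w\setminus w')\cap Z_i$ shares a part with $S_i\setminus R$ in $P_w$ and not in $P_{w'}$. This is a contradiction.

*An antichain has small probability.* Call $j=|w\cap Z_1|$ the *level* of $w$. In case (b), the fixed sizes force $|w\cap Z_2|=j-\Delta$, where $\Delta$ is determined by $\mathcal F$. All vertices of $Z_i$ have the same number of revealed edges. So, given $\mathcal F$, the set $W$ is uniform within each level, and level $j$ has probability
$$\mu_j\ \propto\ \lambda^j\binom{|Z_1|}{j}\binom{|Z_2|}{j-\Delta}$$
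for some $\lambda>0$ determined by $\mathcal F$. The last factor is omitted in case (a).

Let $\beta_j$ be the fraction of good sets in level $j$. Following Lubell [Lub66], order each $Z_i$ at random and take initial segments. This gives a chain containing a uniformly random set from each level, so $\sum_j\beta_j\le1$. Therefore, for any fixed integer $L\ge1$, the probability that $W$ is good and lies in a level with $\mu_j\le1/L$ is at most $1/L$.

With high probability the home and away counts all tend to infinity. At the realized level $j$ we then have $\mu_{j-k}\mu_{j+k}=(1-o(1))\mu_j^2$ for $1\le k\le L$. Thus $\mu_{j-k}+\mu_{j+k}\ge\mu_j$ for large $n$, and summing over $k$ gives $\mu_j\le1/L$.

Hence $f$ succeeds with probability at most $1/L+o(1)$, and $L$ was arbitrary. ∎

## 4 Robustness and its consequences

### 4.1 From increasing maps to robust maps

**Proposition 10.** Let $T$ be any increasing map from graphs to partitions. Algorithm 4 makes at most $n^2$ calls to $T$ and computes a robust increasing map $f$, which is anonymous if $T$ is. Moreover, $f(G)=\hat P$ whenever
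$$T(G\cup\hat P)\subseteq\hat P\subseteq T(G\cap\hat P).\tag{4}$$

*Proof.* We use the finite case of Tarski's fixed-point theorem. Let $F$ be an order-preserving map on partitions. Iterating $F$ from the singletons gives a coarsening sequence that ends at the finest $Q$ with $F(Q)\subseteq Q$. Iterating from the one-part partition gives a refining sequence that ends at the coarsest $P$ with $P\subseteq F(P)$. Each sequence changes at most $n-1$ times.

For a graph $H$, let $\phi(H)$ be the finest $Q$ with $T(H\cup Q)\subseteq Q$. The map $\phi$ is increasing, and step 1 computes $\phi(G\cap P)$. Hence $f(G)$ is the coarsest $P$ with $P\subseteq\phi(G\cap P)$. This shows that $f$ is increasing, and bounds the number of calls. Anonymity passes from $T$ to every iterate.

We next observe that
$$Q\subseteq\phi(H)\quad\Longrightarrow\quad\phi(H\cup Q)=\phi(H).\tag{5}$$
Indeed, $T(H\cup Q\cup\phi(H))=T(H\cup\phi(H))\subseteq\phi(H)$, so $\phi(H\cup Q)\subseteq\phi(H)$. The reverse inclusion holds because $\phi$ is increasing.

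Now let $P=f(G)$. Since $P\subseteq\phi(G\cap P)$, we have $P\subseteq f(G\cap P)$. Let $P_0\supseteq P_1\supseteq\dots\supseteq P$ be the outer iterates on input $G$. By (5),
$$\phi\big((G\cup P)\cap P_t\big)=\phi\big((G\cap P_t)\cup P\big)=P_{t+1}.$$
So the outer iterates on input $G\cup P$ are the same, and $f(G\cup P)=P$. As $f$ is increasing, it equals $P$ on every graph between $G\cap P$ and $G\cup P$. This proves robustness.

Finally, assume (4). The first inclusion gives $f(G)\subseteq\phi(G)\subseteq\hat P$. The second gives $\hat P\subseteq T(G\cap\hat P)\subseteq\phi(G\cap\hat P)$, and hence $\hat P\subseteq f(G)$. ∎

### 4.2 Unknown edge probabilities

The known-sizes SDP of [PW15] needs no information about $p$ or $q$, whereas Algorithm 4 uses $\omega$. Some such information is necessary, however strong the signal.

**Corollary 11.** Let $s_1=s_2$ and $a>b>b'>0$. No single anonymous robust algorithm achieves exact recovery both for $(\tilde p,\tilde q)=(a,b)$ and for $(\tilde p,\tilde q)=(b,b')$.

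*Proof.* Take $t=b$ and $c=0$ in Lemma 9, noting that $\psi(b,b)=0$. With high probability, a sample from the first model reaches $H^+$ and a sample from the second reaches $H^-$. Now apply Lemma 8. ∎

## 5 Proof of exact recovery

By Proposition 10, it remains to show that (4) holds with high probability.

### 5.1 Notation and high-probability bounds

Let $\mathcal I=\{1,\dots,r\}$ for unknown sizes and $\mathcal I=\{2,\dots,r\}$ for known sizes. By hypothesis, $\pi_jC>1$ for all $j\in\mathcal I$. Write $\mathbf 1_j$ for the indicator vector of $S_j$, and $E(v,j)$ for the number of neighbors of $v$ in $S_j$.

By (2) and continuity, there is $0<\delta<\min(\tau-\tilde q,\tilde p-\tau)$ with $\pi_j\psi(\tau+\delta,\tilde p)>1$ and $\pi_j\psi(\tau-\delta,\tilde q)>1$ for all $j\in\mathcal I$. Put $\eta=\delta\log n/n$. By the tail form of (3) and a union bound, with high probability every $j\in\mathcal I$ satisfies
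$$E(v,j)\ge(\omega+\eta)s_j\quad(v\in S_j),\qquad E(v,j)\le(\omega-\eta)s_j\quad(v\notin S_j).\tag{6}$$

Let $B=A-\mathbb EA$. By Theorem 5.2 of [LR15], any random graph with independent edges of probability $O(\log n/n)$ satisfies, with high probability,
$$\|B\|=O(\sqrt{\log n}).\tag{7}$$
We assume (6) and (7) from now on.

Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}\{\mathbf 1_j:j\in\mathcal I\}$. It is block diagonal. Its block $\Pi_j$ is $I-J/s_j$ for $j\in\mathcal I$, and is $I$ otherwise.

### 5.2 Pairs within a community

Let $u,v\in S_i$ be distinct, with $i\in\mathcal I$. We show that they are linked in $G\cap\hat P$.

Let $\mathcal L_j$ be the Laplacian of $G[S_j]$, for $j\in\mathcal I$. If $z$ is a unit vector supported on $S_j$ with zero sum, then $z^\top(\mathbb EA)z=-p$. By (6) and (7), for large $n$,
$$z^\top\mathcal L_jz\ge(\omega+\eta)s_j-\|B\|\ge(\omega+\eta/2)s_j.$$
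Since $\mathcal L_j\mathbf 1=0$, this gives $\mathcal L_j-\omega s_j\Pi_j\succeq(\eta s_j/2)\Pi_j$.

Against any $X\in\mathcal X_{uv}$, take $Y=\sum_{j\in\mathcal I}\mathbf 1_j\mathbf 1_j^\top\in\mathcal Y$. Write $X_{S_j}$ for the diagonal blocks of $X$. As $X$ is positive semidefinite with unit diagonal, the objective of Program 2 is
$$\sum_{j\in\mathcal I}\langle\mathcal L_j-\omega s_j\Pi_j,\,X_{S_j}\rangle\ \ge\ \frac{\eta s_i}{2}\langle\Pi_i,X_{S_i}\rangle\ \ge\ \frac{\eta s_i}{2}(1-X_{uv})\ \ge\ \frac{\eta s_i}{4}.$$
The middle inequality uses $\Pi_i\succeq\frac12(e_u-e_v)(e_u-e_v)^\top$. Thus $g_{uv}(G\cap\hat P)=\Omega(\log n)$, and (1) holds.

### 5.3 A trace bound

For $Y\in\mathcal Y$, let $\Sigma(Y)$ be the sum of the entries of $Y$ outside the blocks $S_i\times S_i$.

**Lemma 12.** Uniformly over $Y\in\mathcal Y$, we have $\langle\Pi,Y\rangle=O(\Sigma(Y)/n)$.

*Proof.* Let $\bar Y_{ij}$ be the average entry of $Y$ on $S_i\times S_j$, and $\bar y_i$ its average diagonal entry on $S_i$. Since $Y\succeq0$, we have $\bar Y_{ii}\le\bar y_i\le1$.

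Put $k=|\mathcal I|$. Testing $Y\succeq yy^\top/k$ against the vector $\sum_{i=1}^r\mathbf 1_i/s_i$ gives
$$\sum_{i,j}\bar Y_{ij}\ge\frac1k\Big(\sum_i\bar y_i\Big)^2\ge2\sum_i\bar y_i-k.$$
Rearranging,
$$\sum_i(\bar y_i-\bar Y_{ii})+\Big(\sum_i\bar y_i-k\Big)\le\sum_{i\ne j}\bar Y_{ij}=O\big(\Sigma(Y)/n^2\big).\tag{8}$$

For unknown sizes, the second term on the left vanishes and $\langle\Pi,Y\rangle=\sum_is_i(\bar y_i-\bar Y_{ii})$. The claim follows.

For known sizes, let $s'=\min_{i\ge2}s_i$. The trace constraint gives $s_1\bar y_1\ge s'\sum_{i\ge2}(1-\bar y_i)$. The second term in (8) is therefore at least $(1-s_1/s')\bar y_1$. Here $1-s_1/s'=\Omega(1)$, because $\pi_1<\pi_2$. The claim follows from
$$\langle\Pi,Y\rangle=s_1\bar y_1+\sum_{i\ge2}s_i(\bar y_i-\bar Y_{ii}).\qquad∎$$

### 5.4 Pairs in different communities

Let $u$ and $v$ lie in different communities. We show that they are not linked in $G\cup\hat P$. Take $X\in\mathcal X_{uv}$ to be the matrix of $\hat P$.

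Let $M$ have zero diagonal blocks and off-diagonal blocks
$$M_{ij}=(\omega-\eta)J-A_{ij}=\gamma J-B_{ij},\qquad\gamma=\omega-\eta-q=\Theta(\log n/n),$$
where the subscript $ij$ denotes the block $S_i\times S_j$. The objective of Program 2 at $(X,Y)$ equals
$$-\eta\,\Sigma(Y)-\langle M,Y\rangle.\tag{9}$$

Let $\rho_{ij}=M_{ij}\mathbf 1$. By (6), this vector is nonnegative when $j\in\mathcal I$. By (7), its total $t_{ij}=t_{ji}=\gamma s_is_j\pm n\|B\|$ is $\Theta(n\log n)$.

Define a symmetric, entrywise nonnegative matrix $\Gamma$ with zero diagonal blocks as follows. For distinct $i,j\in\mathcal I$, set
$$\Gamma_{ij}=\rho_{ij}\rho_{ji}^\top/t_{ij},$$
which is the rank-one choice of [PW15]. For known sizes, also set $\Gamma_{1j}=\Gamma_{j1}^\top=\rho_{1j}\mathbf 1^\top/s_j$ for $j\in\mathcal I$.

Then $(M-\Gamma)\mathbf 1_j=0$ for every $j\in\mathcal I$, so $M-\Gamma=\Pi(M-\Gamma)\Pi$. We bound the blocks of this matrix.

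- For $i\ne j$, at least one index lies in $\mathcal I$. Hence $\Pi_iM_{ij}\Pi_j=-\Pi_iB_{ij}\Pi_j$, which has norm at most $\|B\|$.
- If both indices lie in $\mathcal I$, then $\|\Pi_i\rho_{ij}\|=\|\Pi_iB_{ij}\mathbf 1\|\le\sqrt n\,\|B\|$. Hence $\|\Pi_i\Gamma_{ij}\Pi_j\|\le n\|B\|^2/t_{ij}=O(1)$.
- If one index lies outside $\mathcal I$, then $\Pi_i\Gamma_{ij}\Pi_j=0$.

Thus $\|M-\Gamma\|=O(\sqrt{\log n})$. Every $Y\in\mathcal Y$ is entrywise nonnegative and positive semidefinite, so Lemma 12 gives
$$-\langle M,Y\rangle\le-\langle M-\Gamma,\,\Pi Y\Pi\rangle\le\|M-\Gamma\|\,\langle\Pi,Y\rangle=O\Big(\frac{\sqrt{\log n}}{n}\Big)\Sigma(Y).$$
Since $\eta=\delta\log n/n$, the quantity (9) is nonpositive for all $Y\in\mathcal Y$ once $n$ is large. So $g_{uv}(G\cup\hat P)\le0$. Every graph has fewer than $n^2/2$ edges, and therefore (1) fails.

### 5.5 Completing the proof

By Section 5.4, the partition $\hat P$ keeps together every pair linked in $G\cup\hat P$. In either variant, this gives $T(G\cup\hat P)\subseteq\hat P$.

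For unknown sizes, Section 5.2 gives $\hat P\subseteq T(G\cap\hat P)$ directly.

For known sizes, consider a partition with the prescribed sizes that keeps together the pairs linked in $G\cap\hat P$. By Section 5.2, each of $S_2,\dots,S_r$ lies inside one part. Taking them in decreasing order of size, each must fill a part exactly, and the part left over is $S_1$. So the partition is $\hat P$, and again $\hat P\subseteq T(G\cap\hat P)$.

This proves (4), and with it Theorem 5. ∎

## A Proof of Lemma 3

It is known that SDPs can be approximated without breaking symmetry [DW17]. We give a direct argument for our program, using the standard analysis of online gradient descent [Zin03].

**Penalizing the semidefinite constraints.** Each of $\mathcal X_{uv}$ and $\mathcal Y$ has the form $\{Z\in\mathcal B:\mathcal M(Z)\succeq0\}$. Here $\mathcal B$ is a box of symmetric matrices with entries in $[0,1]$, and $\mathcal M$ is affine with $\|\mathcal M(Z)\|\le2n$ on $\mathcal B$. Moreover, some $Z_0\in\mathcal B$ has $\mathcal M(Z_0)\succeq\kappa I$, where $\kappa=1/(12n^2)$. The choices are as follows.

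- For $\mathcal K(r,n)$ and $\mathcal X_{uv}$, the box fixes the diagonal at $1$, and in the second case caps the $uv$ entry at $1/2$. Take $\mathcal M(Z)=Z-J/r$ and $Z_0=J/r+(1-1/r)I$.
- For $\mathcal K(r-1,n-s_1)$, let $z=\operatorname{diag}Z$. Take $\mathcal M(Z)$ block diagonal, with blocks $\operatorname{tr}Z-n+s_1$ and $\begin{pmatrix}r-1&z^\top\\ z&Z\end{pmatrix}$. Take $Z_0=\rho^2J+\rho(1-\rho)I$, where $\rho=1-s_1/(2n)$. The first block is then $s_1/2$. The quadratic form of the second, at $(t,\xi)$, is at least
$$(t+\rho\mathbf 1^\top\xi)^2+\rho(1-\rho)\|\xi\|^2\ge\kappa(t^2+\|\xi\|^2).$$

Let $F(X,Y)$ be the objective of Program 2. For each of the two sets, put $\ell(Z)=\max\{0,\lambda_{\max}(-\mathcal M(Z))\}$. Moving $Z\in\mathcal B$ a fraction $\min\{1,\ell(Z)/\kappa\}$ of the way to $Z_0$ makes it feasible. This changes $F$ by at most $\Lambda\ell(Z)$, where $\Lambda=n^2/\kappa$. Hence $g=g_{uv}(G)$ is the saddle value, over the two boxes, of the convex–concave function
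$$\Phi(X,Y)=F(X,Y)+\Lambda\ell(X)-\Lambda\ell(Y).$$

**Avoiding a choice of eigenvector.** Given $Z$, let $U=3nI-\mathcal M(Z)$ and $W=U^k/\operatorname{tr}U^k$. The matrix $U$ is positive definite, with dimension at most $n+2$ and norm at most $5n$. Since $k\mapsto\operatorname{tr}U^k$ is log-convex,
$$\langle W,U\rangle=\frac{\operatorname{tr}U^{k+1}}{\operatorname{tr}U^k}\ge(n+2)^{-1/k}\|U\|\ge\|U\|-\epsilon$$
once $k\ge5n\log(n+2)/\epsilon$.

Let $\ell_Z$ be the affine function $\langle W,-\mathcal M(\cdot)\rangle$ if this is positive at $Z$, and the zero function otherwise. Then $\ell_Z\le\ell$ everywhere, and $\ell_Z(Z)\ge\ell(Z)-\epsilon$.

**The iteration.** Let $\theta$ be the reciprocal of a positive integer, and start at $X_1=Y_1=I$. At step $t$, form
$$\Phi_t(X,Y)=F(X,Y)+\Lambda\ell_{X_t}(X)-\Lambda\ell_{Y_t}(Y),$$
which is affine in each argument. Take a gradient step of size $\theta$, downward in $X$ and upward in $Y$. Round every entry down to a multiple of $\theta^2$, and clip it to the box. After $\theta^{-2}$ steps, return the average $\tilde g$ of the values $\Phi_t(X_t,Y_t)$.

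The gradients have norm $n^{O(1)}$, uniformly in $\epsilon$ and $\theta$. So for every $X$ in its box,
$$\|X_{t+1}-X\|_F^2\le\|X_t-X\|_F^2-2\theta\big(\Phi_t(X_t,Y_t)-\Phi_t(X,Y_t)\big)+\theta^2n^{O(1)}.$$
If $X$ is optimal for $\Phi$, then $\Phi_t(X,Y_t)\le\Phi(X,Y_t)+\Lambda\epsilon\le g+\Lambda\epsilon$. Summing over $t$ gives
$$\tilde g\le g+\Lambda\epsilon+\theta n^{O(1)}.$$
The same argument for $Y$ gives the matching lower bound. Inverse-polynomial choices of $\epsilon$ and $\theta$ make the error at most $1/(2n^2)$.

All arithmetic is exact, on rationals of polynomial length. Every operation commutes with relabeling the vertices, and the procedure depends on $u$ and $v$ only through the unordered pair. This proves the lemma. ∎
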